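\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{W^{(\lambda)}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\osc}{osc}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The price of tuning the robust Wasserstein distance:\\
uniform concentration and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Wasserstein distance $\W$ is the optimal transport cost for a metric
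truncated at $2\lambda$. Ma, Liu, La Vecchia and Lerasle proved a dimension-free
Bernstein inequality for this distance between a law and the empirical measure of
$n$ i.i.d.\ observations. Their inequality requires a fixed $\lambda$, whereas in
practice $\lambda$ is chosen from the data. We determine, up to constant factors and
in the worst case over the law, how large its confidence parameter must be for it to
hold at all $\lambda$ at once. First, order $\log n$ suffices on every Polish space.
Second, on the line and in the Euclidean plane, order $\log\log n$ suffices for every
law, and it is necessary for the symmetric stable laws of index in $(1,2)$. Third, in
every dimension $d\ge3$, order $\log n$ is necessary. Our examples, which depend on
$n$, show this with $\lambda$ confined to an interval of polynomially small relative
length. Fourth, if the variance term is replaced by the largest admissible $\lambda$,
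uniformity costs only a constant on every Polish space.
\end{abstract}

\section{Introduction}

\subsection{Related literature}

Optimal transport (OT) has to move every unit of mass, so a single remote observation
can dominate its value. Mukherjee et al.\ \cite{MGSSY} allow mass to be discarded
against a total variation penalty. They show that the resulting problem, called ROBOT,
amounts to truncating the cost at a level $2\lambda$. A close relative, in which the
discarded fraction is prescribed, is studied in \cite{NCG}. Ma, Liu, La Vecchia and
Lerasle \cite{MLLL} develop inference based on the metric $\W$ that ROBOT defines. One
of their main results is a Bernstein inequality for $\W(\mu,\hat\mu_n)$, where
$\hat\mu_n$ is the empirical measure of a sample from $\mu$. It needs no moment
condition and does not involve the dimension.

Every application of $\W$ needs a value of $\lambda$. Cross-validation is suggested in
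\cite{MGSSY}. In \cite[Section 6]{MLLL}, the value is selected by means of the
Bernstein inequality itself, with the variance term estimated from the sample. The
selected $\lambda$ is then random, and the inequality no longer applies to it.

The available theory does not settle what happens in that case. The mean of the
empirical transport cost is well understood \cite{Dud,AKT,BLG}, and so is its
concentration for a fixed cost function \cite{FG,Lei,DFM}. Hundrieser et al.\
\cite{HMWM} obtain limit laws for OT with an estimated cost, under Donsker-type
conditions. We know of no finite-sample result on the fluctuations of $\W$ that is
uniform in $\lambda$, and of no lower bound. The closest classical analogue is the
standardized empirical distribution function. Its supremum has order
$\sqrt{\log\log n}$ \cite{Eic,Jae}, which might suggest the same price for any monotone
family indexed by one real parameter.

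\subsection{Our contributions}

We find the exact order of the price, and it depends on the dimension. The inequality
of \cite{MLLL} has a confidence parameter $t$, and at a fixed $\lambda$ a constant $t$
gives a constant confidence level. To cover all $\lambda$, for all laws on $\R^d$, it
is necessary and sufficient to take
\[
t\asymp\log\log n\quad\text{if } d\le2,\qquad\qquad
t\asymp\log n\quad\text{if } d\ge3 .
\]

The lower bound for $d\ge3$ comes from an explicit example (Theorem~\ref{th:space}).
In it, polynomially many values of $\lambda$ lie within $O(n^{-1/400})$ of $1$, and yet
the union bound over these values has the right order. So even a selection rule that
converges to a deterministic limit at a polynomial rate can inflate the deviation by a
factor of order $\sqrt{\log n}$.

The upper bound for $d\le 2$ (Theorem~\ref{th:plane}) shows that no such example exists
in the plane. It holds for every law and over the whole range $0<\lambda<\infty$. Its
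order is attained by fixed heavy-tailed laws on the line (Theorem~\ref{th:line}),
among them the stable law of index $1.1$ used in the experiments of \cite{MLLL}.

Finally, we show that on a bounded range of $\lambda$ a cruder inequality, without the
variance term, is uniform in any Polish space (Theorem~\ref{th:general}(b)).
Section~\ref{sec:choice} draws the consequences for contaminated samples and
data-driven tuning. The proofs are in the Appendix.

\section{Robust optimal transport}

\subsection{The distance $\W$}

Let $(\mathcal X,\rho)$ be a Polish metric space. On $\R^d$ we always use the Euclidean
metric. For $\lambda>0$ and probability measures $\mu,\nu$, let
\[
\W(\mu,\nu)=\inf_{\pi}\int\min\{\rho(x,y),2\lambda\}\,d\pi(x,y),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Let $\Psi_\lambda$ be the set of
$1$-Lipschitz functions $f$ with $|f|\le\lambda$. For a finite signed measure $\xi$, we
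write $\xi(f)=\int f\,d\xi$ and
\[
\|\xi\|_\lambda=\sup_{f\in\Psi_\lambda}\xi(f),\qquad
\|\xi\|_{\rm TV}=|\xi|(\mathcal X).
\]
The dual form of ROBOT \cite[Theorem 2.1]{MLLL} states that
$\W(\mu,\nu)=\|\mu-\nu\|_\lambda$.

\subsection{Concentration at a fixed $\lambda$}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ and empirical measure $\hat\mu_n$. Put
\[
e_n(\lambda)=\E\,\W(\mu,\hat\mu_n),\qquad
\sigma_\lambda^2=\iint\min\{\rho(x,y),2\lambda\}^2\,d\mu(x)\,d\mu(y).
\]
By \cite[Theorem 3.9]{MLLL}, for each fixed $\lambda>0$ and $t>0$,
\begin{equation}\label{eq:CI}
\big|\W(\mu,\hat\mu_n)-e_n(\lambda)\big|\le
\sigma_\lambda\sqrt{\frac{2t}{n}}+\frac{4\lambda t}{n}
\end{equation}
with probability at least $1-2e^{-t}$.

\section{Concentration of $\W$ uniformly in $\lambda$}

\subsection{Key notions}

To use \eqref{eq:CI} at a random $\hat\lambda$, we evaluate the deterministic functions
$e_n$ and $\sigma$ at $\hat\lambda$. The following quantity measures the cost of
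allowing an arbitrary rule.

\begin{definition}[Price of tuning]
For $\Lambda\subset(0,\infty)$, let $T_n(\Lambda)$ be the smallest $t\ge0$ such that
\eqref{eq:CI} holds for every $\lambda\in\Lambda$. We write $T_n=T_n((0,\infty))$.
\end{definition}

Both sides of \eqref{eq:CI} are continuous in $\lambda$, so $T_n(\Lambda)$ is a random
variable. For finite $\Lambda$, the union bound gives
\begin{equation}\label{eq:union}
\P\big(T_n(\Lambda)>t+\log(2|\Lambda|)\big)\le e^{-t}.
\end{equation}
To compare two truncation levels, we use a deterministic stability property.

\begin{lemma}\label{lem:stab}
Let $0<\lambda\le\lambda'$ and $D(\xi)=\|\xi\|_{\lambda'}-\|\xi\|_\lambda$. For all finite
signed measures $\xi,\zeta$ on $\mathcal X$,
\[
|D(\xi)-D(\zeta)|\le(\lambda'-\lambda)\,\|\xi-\zeta\|_{\rm TV}.
\]
\end{lemma}

\subsection{Upper bounds}

We begin with the bounds that need no geometry.

\begin{theorem}\label{th:general}
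Let $\mu$ be any law on a Polish metric space, let $n\ge1$ and let $t>0$.
\begin{itemize}
\item[(a)] We have $\P\big(T_n>2t+2\log(8n)\big)\le e^{-t}$.
\item[(b)] For each $\lambda_1>0$, with probability at least $1-e^{-t}$,
\[
\sup_{0<\lambda\le\lambda_1}\big|\W(\mu,\hat\mu_n)-e_n(\lambda)\big|
\le\frac{\lambda_1(1+\sqrt{2t})}{\sqrt n}.
\]
\end{itemize}
\end{theorem}

In dimensions one and two, the logarithm in (a) can be replaced by an iterated logarithm.

\begin{theorem}\label{th:plane}
There is an absolute constant $C$ such that, for every law $\mu$ on $\R$ or $\R^2$,
every $n\ge3$ and every $t>0$,
\[
\P\big(T_n>C(t+\log\log n)\big)\le e^{-t}.
\]
\end{theorem}

\subsection{Lower bounds}

Neither order can be lowered. On the line, familiar laws already show this.

\begin{theorem}\label{th:line}
Let $1<\alpha<2$. Suppose that $\mu$ has a density on $\R$ lying between two positive
multiples of $(1+|x|)^{-1-\alpha}$, as a symmetric $\alpha$-stable law does. Then there
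is $c=c(\mu)>0$ such that $\P(T_n>c\log\log n)\to1$ as $n\to\infty$.
\end{theorem}

Our main example lives in dimension three.

\begin{theorem}\label{th:space}
There is an absolute constant $c>0$ with the following property. Let $N=N_n$ be integers
with $N\to\infty$ and $N\le n^{1/400}$. For all large $n$, there are a compactly
supported law $\mu$ on $\R^3$, depending on $n$, and a set
\[
\Lambda_n\subset\big[1,\,1+4n^{-1/400}\big],\qquad|\Lambda_n|\le N,
\]
such that $\P\big(T_n(\Lambda_n)>c\log N\big)\to1$ as $n\to\infty$.
\end{theorem}

Taking $N=\lfloor n^{1/400}\rfloor$, and embedding $\R$ in $\R^2$ and $\R^3$ in $\R^d$,
we obtain the dichotomy announced in the Introduction.

\begin{corollary}
Let $t_n(d)$ be the supremum, over all laws on $\R^d$, of the median of $T_n$. For all
large $n$, with absolute implied constants,
\[
t_n(d)\asymp
\begin{cases}
\log\log n&\text{when } d=1,2,\\
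\log n&\text{when } d\ge3.
\end{cases}
\]
\end{corollary}

We add three comments. (i) The example of Theorem~\ref{th:space} has $M\asymp\log N$
heavy atoms, which carry almost all the mass. Each lies on a thin ring of diffuse mass,
and many light atoms are placed at various heights above each ring. In $\R^3$ the
sampling noise of a ring is strong enough to keep the optimal potential nearly constant
along it. The light atoms therefore control the potential at the heavy atom, and they
pin it near zero whenever $\lambda$ equals one of their heights. As $\lambda$ moves, the
contributions of the heavy atoms are switched on and off in all $2^M$ ways.

(ii) In the plane, $k$ expected points in a disc of radius $\lambda$ affect
$n\W(\mu,\hat\mu_n)$ by at most $\lambda\sqrt k$ on average, up to a logarithm. So a
much lighter part of the law cannot control a heavy one. This is the only property of
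the plane that we use.

(iii) The example has $\sigma_\lambda\ll\lambda$. By Theorem~\ref{th:general}(b), this is
unavoidable when $\lambda$ stays within a constant factor of a fixed value. It is also the
regime in which \eqref{eq:CI} improves on the bounded differences inequality.

\section{Data-driven choice of $\lambda$}\label{sec:choice}

In the $O\cup I$ framework used in \cite{MLLL}, the observations indexed by a fixed set
$I$ are i.i.d.\ with law $\mu$, and those indexed by its complement $O$ are arbitrary.
Let $\hat\mu_n^{(I)}$ be the empirical measure of the inliers. As noted there, duality
gives
\[
\Big|\W(\mu,\hat\mu_n)-\frac{|I|}{n}\W(\mu,\hat\mu^{(I)}_n)\Big|\le\frac{2\lambda|O|}{n}.
\]
This holds for all $\lambda$ at once, so Theorems~\ref{th:general}(a) and \ref{th:plane}
have the following consequence.

\begin{corollary}\label{cor:OI}
Let $|I|\ge3$ and $t>0$, and let $\hat\lambda>0$ be any statistic of the whole sample.
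With probability at least $1-e^{-t}$,
\[
\Big|W^{(\hat\lambda)}(\mu,\hat\mu_n)-\frac{|I|}{n}e_{|I|}(\hat\lambda)\Big|\le
\sigma_{\hat\lambda}\sqrt{\frac{2s}{n}}+\frac{4\hat\lambda s}{n}
+\frac{2\hat\lambda|O|}{n}.
\]
Here $s=2t+2\log(8n)$ on a general Polish space, and $s=C(t+\log\log n)$ on $\R$ or $\R^2$.
\end{corollary}

In particular, this covers the selection rule of \cite[Section 6]{MLLL}. Our lower
bounds show that the dependence of $s$ on $n$ is optimal for a guarantee that covers all
rules and all laws, even without outliers. They do not show that this particular rule
pays the full price, and a $\lambda$ selected on an independent sample pays none. We have
not optimized the exponent $1/400$, and the example is asymptotic in nature.

\appendix
\section{Appendix}

\subsection{Some technical tools}

Throughout, $L=\log n$, balls $B(x,r)$ are closed, and $c,C$ are positive absolute
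constants that may change from line to line. We put
\[
\xi_n=\sum_{i=1}^n\delta_{X_i}-n\mu,\quad F(\lambda)=\|\xi_n\|_\lambda,\quad
Y(\lambda)=\frac{F(\lambda)}{\lambda},\quad m(\lambda)=\E Y(\lambda),\quad
w(\lambda)=\frac{\sqrt n\,\sigma_\lambda}{\lambda}.
\]
A bar denotes centring, so \eqref{eq:CI} reads
$|\bar Y(\lambda)|\le w(\lambda)\sqrt{2t}+4t$. The functions $Y,m,w$ are continuous and
non-increasing, and they vanish at infinity by dominated convergence. Moreover, $Y\le2n$
and $w\le2\sqrt n$. We use without mention that a $1$-Lipschitz function on a subset,
bounded by $\lambda$, extends to an element of $\Psi_\lambda$. We need three standard facts.

\head{(T1)} Suppose that replacing one observation $x$ by $x'$ changes a statistic $H$ by
at most $\gamma(x)+\gamma(x')$, where $0\le\gamma\le\beta$. Then, with probability at
least $1-2e^{-t}$,
\[
|H-\E H|\le C\big(\sqrt{tn\mu(\gamma^2)}+\beta t\big).
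\]
This is Freedman's inequality \cite{Fre} for the Doob martingale, whose increments are
bounded by $2\beta$ and have conditional variance at most $4\mu(\gamma^2)$.

\head{(T2)} In the \emph{Poisson model}, the sample is a Poisson process $\Pi$ of
intensity $n\mu$, and $\xi_n=\Pi-n\mu$. The bound in (T1) then holds if adding a point $x$
changes $H$ by at most $\gamma(x)$; see \cite{Wu}. Since $\Pi$ has exactly $n$ points with
probability at least $1/(e\sqrt n)$, the probability of an event in the i.i.d.\ model is at
most $e\sqrt n$ times its probability in the Poisson model.

\head{(T3)} Suppose that a function $H$ of independent variables has oscillation at most
$\beta_j$ in the $j$th one. Then ${\rm Var}\,H\le\sum\beta_j^2/4$, and
$H-\E H\le(t\sum\beta_j^2/2)^{1/2}$ with probability at least $1-e^{-t}$; see \cite{McD}.

\medskip
The next lemma is a local form of the planar case of \cite[Theorem 3.10]{MLLL}. Its proof
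is the usual dyadic argument \cite{Dud,BLG}.

\begin{lemma}\label{lem:mean}
Let $n\ge3$, and let $A\subset\R^2$ be a Borel subset of a disc of radius $r$. In both
models, $\E\|\xi_n\ind_A\|_r\le CrL\sqrt{n\mu(A)}$.
\end{lemma}

\begin{proof}
Enclose $A$ in a square of side $2r$, and let $\mathcal D_j$ be its partition into $4^j$
equal squares. Approximate $f\in\Psi_r$ on each square by its value at the centre.
Telescoping up to $J=\lceil\log_2n\rceil$ gives
\[
\|\xi_n\ind_A\|_r\le Cr\sum_{j=0}^J2^{-j}\sum_{G\in\mathcal D_j}|\xi_n(A\cap G)|
+Cr2^{-J}|\xi_n|(A).
\]
By the Cauchy--Schwarz inequality, the inner sum has mean at most $2^j\sqrt{n\mu(A)}$.
Also, $\E|\xi_n|(A)\le2n\mu(A)$.
\end{proof}

\subsection{Proofs of the upper bounds}

\noindent\textbf{Proof of Lemma~\ref{lem:stab}.}
We use a lattice exchange of the kind familiar from discrete convex analysis \cite{Mur}.
Let $h=\lambda'-\lambda$, $f\in\Psi_{\lambda'}$ and $g\in\Psi_\lambda$. Writing $\med$ for
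the median of three numbers, put $u=\med(-h,f-g,h)$ and
\begin{equation}\label{eq:exchange}
\tilde f=f-u=\med(f-h,g,f+h),\qquad\tilde g=g+u=\med(g-h,f,g+h).
\end{equation}
Both functions are $1$-Lipschitz. We have $|\tilde g|\le\lambda'$, and
$\min(f+h,g)\le\tilde f\le\max(f-h,g)$ gives $|\tilde f|\le\lambda$. Hence
\[
\xi(f)+\zeta(g)=\xi(\tilde f)+\zeta(\tilde g)+(\xi-\zeta)(u)
\le\|\xi\|_\lambda+\|\zeta\|_{\lambda'}+h\|\xi-\zeta\|_{\rm TV}.
\]
Take the supremum over $f$ and $g$, and then exchange $\xi$ and $\zeta$. \qed

\head{Proof of Theorem~\ref{th:general}.}
(a) Fix $\lambda_0>0$. Let the grid $\mathcal G$ consist of $\lambda_0$ and, for each
integer $1\le j<(m+w)(\lambda_0)$, of one point at which $m+w=j$. Then
$|\mathcal G|\le4n$. Between consecutive points of $\mathcal G\cup\{\infty\}$, the function
$m+w$ decreases by at most $1$. Suppose that $T_n(\mathcal G)\le s$ with $s\ge1$. By
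monotonicity of $Y,m,w$, every $\lambda\ge\lambda_0$ satisfies
$|\bar Y(\lambda)|\le w(\lambda)\sqrt{2s}+4s+\sqrt{2s}$. Thus
\begin{equation}\label{eq:grid}
T_n([\lambda_0,\infty))\le2\max\{T_n(\mathcal G),1\}.
\end{equation}
Apply \eqref{eq:union} and let $\lambda_0\downarrow0$.

(b) The function $F$ is concave and $F(0+)=0$. Let $F'$ be its right derivative. By
Lemma~\ref{lem:stab}, replacing one observation changes $F'(u)$ by at most $2$, so
${\rm Var}\,F'(u)\le n$ by (T3). The statistic
$H=\int_0^{\lambda_1}|F'(u)-\E F'(u)|\,du$ dominates
$\sup_{\lambda\le\lambda_1}|\bar F(\lambda)|$. Its mean is at most $\lambda_1\sqrt n$, and
its oscillation in each observation is at most $2\lambda_1$. Apply (T3) and divide by $n$.
\qed

\medskip
For Theorem~\ref{th:plane} we need three lemmas. The first is a local version of
Lemma~\ref{lem:stab}.

\begin{lemma}\label{lem:local}
Let $\lambda'=(1+\delta)\lambda$ with $0\le\delta\le1$, and let $D$ be as in
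Lemma~\ref{lem:stab}. For $z\in\R^d$, put $\chi(x)=\exp\{-(|x-z|-2\lambda)_+/(2\lambda)\}$.
If $\xi$ and $\zeta$ agree outside $B(z,\lambda)$, then
\[
|D(\xi)-D(\zeta)|\le2\delta\big(\|\chi\xi\|_\lambda+\|\chi\zeta\|_\lambda\big).
\]
\end{lemma}

\begin{proof}
Let $f\in\Psi_{\lambda'}$ and $g\in\Psi_\lambda$. Use \eqref{eq:exchange} with the function
$h(x)=\delta\min\{\lambda,(|x-z|-\lambda)_+\}$ in place of the constant $h$. Now $u=0$ on
$B(z,\lambda)$, so $(\xi-\zeta)(u)=0$. The functions $\tilde f,\tilde g$ lie between $f$ and
$g$ and are $(1+\delta)$-Lipschitz, so they belong to $(1+\delta)\Psi_\lambda$. Outside
$B(z,2\lambda)$, their gradients have norm at most $1$ almost everywhere, and
$|\tilde f|\le\lambda$.

Multiply both functions by $1-\delta\chi$. Inside $B(z,2\lambda)$ this factor is $1-\delta$,
and $(1-\delta)(1+\delta)\le1$. Outside, the gradient of either product has norm at most
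$1-\delta\chi+\delta\chi\lambda'/(2\lambda)\le1$. Hence
$(1-\delta\chi)\tilde f\in\Psi_\lambda$ and $(1-\delta\chi)\tilde g\in\Psi_{\lambda'}$, and
\[
\xi(f)+\zeta(g)=\xi(\tilde f)+\zeta(\tilde g)\le\|\xi\|_\lambda+\|\zeta\|_{\lambda'}
+2\delta\big(\|\chi\xi\|_\lambda+\|\chi\zeta\|_\lambda\big).
\]
We conclude as for Lemma~\ref{lem:stab}.
\end{proof}

In the rest of this subsection, $\mu$ is a law on $\R^2$ and $n$ exceeds a large absolute
constant. The second lemma compares nearby levels.

\begin{lemma}\label{lem:near}
Let $\lambda>0$ and $w=w(\lambda)$. Then $m(\lambda)\le C(w^2+wL^2+1)$. Moreover, for each
$\lambda'\in[\lambda,(1+L^{-2})\lambda]$, with probability at least $1-Cn^{-4}$,
\[
|\bar Y(\lambda')|\le|\bar Y(\lambda)|+C(w+1).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, there is $z$ such that $\gamma(x)=\min(|x-z|,\lambda)$ satisfies
$n\mu(\gamma^2)\le\lambda^2w^2$. Let $\xi^{\rm in}$ and $\xi^{\rm out}$ be the restrictions
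of $\xi_n$ to $B=B(z,\lambda)$ and to $B^c$. Note that $n\mu(B^c)\le w^2$.

For $f\in\Psi_\lambda$, write $\xi^{\rm in}(f)=f(z)\xi_n(B)+\xi^{\rm in}(f-f(z))$. We have
$\E|\xi_n(B)|=\E|\xi_n(B^c)|\le w$. Split $B$ into $\lceil\log_2n\rceil$ annuli
$\{r/2<|x-z|\le r\}$ and a central disc of radius at most $\lambda/n$. The disc contributes
at most $2\lambda$. On an annulus $A$ we have $|f-f(z)|\le r$ and
$n\mu(A)\le4\lambda^2w^2/r^2$, so Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:in}
\E\|\xi^{\rm in}\|_\lambda\le C\lambda(wL^2+1).
\end{equation}
Since $\E\|\xi^{\rm out}\|_\lambda\le2\lambda n\mu(B^c)\le2\lambda w^2$, the bound on $m$
follows.

Let $\chi$ be as in Lemma~\ref{lem:local}. On the annulus
$\{j\lambda<|x-z|\le(j+1)\lambda\}$, with $j\ge1$, the function $\chi f$ is
$Ce^{-j/2}$-Lipschitz and bounded by $C\lambda e^{-j/2}$. Therefore Lemma~\ref{lem:mean}
gives
\begin{equation}\label{eq:out}
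\E\|\chi\xi^{\rm out}\|_\lambda\le C\sum_{j\ge1}e^{-j/2}(j+1)\lambda Lw\le C\lambda Lw.
\end{equation}

Write $\lambda'=(1+\delta)\lambda$. The statistics $\|\xi^{\rm in}\|_\lambda$ and
$\|\chi\xi^{\rm out}\|_\lambda$ satisfy (T1) with our $\gamma$, because
$|f\ind_B-f(z)|\le\gamma$ and $|\chi f\ind_{B^c}|\le\gamma$. By Lemma~\ref{lem:stab},
$D(\xi^{\rm out})$ satisfies (T1) with $\delta\gamma$. Take $t=4L$. Outside an event of
probability $6n^{-4}$, the first two statistics are within $C\lambda(w\sqrt L+L)$ of their
means, and the third is within $\delta$ times this amount of its mean. By
Lemma~\ref{lem:local},
\[
|D(\xi_n)-D(\xi^{\rm out})|\le
2\delta\big(\|\xi^{\rm in}\|_\lambda+2\|\chi\xi^{\rm out}\|_\lambda\big).
\]
By \eqref{eq:in}, \eqref{eq:out} and $\delta\le L^{-2}$, the right side is at most
$C\lambda(w+1)$, both in mean and outside the exceptional event. So
$|\bar F(\lambda')-\bar F(\lambda)|=|D(\xi_n)-\E D(\xi_n)|\le C\lambda(w+1)$ there. Divide by
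$\lambda'$.
\end{proof}

The third lemma compares levels that may be far apart, provided that the masses of balls
change little between them. Define the non-increasing function
\[
\Phi(r)=\int\log\frac{1}{\max\{\mu(B(x,r)),\,n^{-6}\}}\,d\mu(x).
\]
The integrand is at most $6L$, and also at most $12L\{1-\mu(B(x,r))\}$. By Markov's
inequality,
\begin{equation}\label{eq:Phi}
0\le\Phi(r)\le6L,\qquad n\Phi(r)\le12L\,w(r)^2.
\end{equation}

\begin{lemma}\label{lem:far}
Let $r_1,r_2>0$ and $\lambda,\lambda'\in[nr_1,r_2/6]$. With probability at least $1-Cn^{-4}$,
\[
|\bar Y(\lambda)-\bar Y(\lambda')|\le C\Delta,\qquad\text{where }
\Delta=L^{3/2}\sqrt{n\{\Phi(r_1)-\Phi(r_2)\}}+L.
\]
\end{lemma}

\begin{proof}
For every finite signed measure $\zeta$, point $z$ and $a\in\R$, we have
\begin{equation}\label{eq:cone}
-2\|\zeta\ind_{B(z,2\lambda)}\|_\lambda\le
\|\zeta+a\delta_z\|_\lambda-\|\zeta\|_\lambda-\lambda|a|\le0.
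\end{equation}
The upper bound is the triangle inequality. For the lower bound, we may assume $a\ge0$.
Replace $f\in\Psi_\lambda$ by $\max(f,\lambda-|\cdot-z|)$. This function is in
$\Psi_\lambda$, equals $\lambda$ at $z$, and equals $f$ outside $B(z,2\lambda)$.

\emph{A partition of the plane.} Let $A_0=\{x:\mu(B(x,r_2))\le2n^{-6}\}$. Let $A_1$ be the
set of $x\notin A_0$ with $\mu(B(x,r_1))>\mu(B(x,r_2))/2$, and let $A_2$ be the rest. On
$A_2$ the integrands of $\Phi(r_1)$ and $\Phi(r_2)$ differ by at least $\log2$, so
\begin{equation}\label{eq:A2}
\mu(A_2)\le2\{\Phi(r_1)-\Phi(r_2)\}.
\end{equation}
Two points of $A_1$ cannot be at a distance in $(2r_1,r_2-r_1]$, since each of their
$r_1$-balls would then be strictly heavier than the other. Hence $A_1$ splits into
clusters of diameter at most $2r_1$, at mutual distances at least $r_2-r_1\ge5\lambda$.
There are finitely many, because $\mu(B(x,r_1))>n^{-6}$ on $A_1$. Pick a point $z_j$ in the
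$j$th cluster, and let $a_j$ be the $\xi_n$-measure of that cluster. The discs
$B_j=B(z_j,2\lambda)$ are disjoint. Put
\[
\eta=\xi_n\ind_{A_2}-n\mu\ind_{A_0},\qquad
R_\lambda=\frac1\lambda\Big\|\sum_ja_j\delta_{z_j}+\eta\Big\|_\lambda-\sum_j|a_j|.
\]

\emph{Reduction to $R_\lambda$.} With probability at least $1-2n^{-4}$, no observation in
$A_0$ has another observation within distance $r_2$. On this event, remove the observations
in $A_0$ one at a time using \eqref{eq:cone}. Each removal lowers $Y(\lambda)$ by $1$, up to
an error of $4n^{-5}$. Next, collapse each cluster to its point $z_j$. This changes
$Y(\lambda)$ by at most $4nr_1/\lambda\le4$. Thus
\begin{equation}\label{eq:reduce}
\Big|Y(\lambda)-\#\{i:X_i\in A_0\}-\sum_j|a_j|-R_\lambda\Big|\le5.
\end{equation}
The same holds for $\lambda'$, with the same two middle terms.

\emph{Concentration of $R_\lambda$.} In the Poisson model, the $a_j$ and $\eta$ are
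independent. Given $a=(a_j)$, adding a point of $A_2$ changes $R_\lambda$ by at most $1$. By
(T2) and \eqref{eq:A2}, $|R_\lambda-\E[R_\lambda\mid a]|\le C\Delta$ with probability at
least $1-2n^{-5}$. By \eqref{eq:cone} and Lemma~\ref{lem:mean}, the oscillation of
$\E[R_\lambda\mid a]$ in $a_j$ is at most
\[
\beta_j=\frac2\lambda\E\|\eta\ind_{B_j}\|_\lambda
\le CL\sqrt{n\mu(A_2\cap B_j)}+2n\mu(A_0\cap B_j).
\]
If $B_j$ meets $A_0$, then $\mu(B_j)\le2n^{-6}$. Therefore
$\sum\beta_j^2\le CL^2n\mu(A_2)+C$. By (T3),
$|\E[R_\lambda\mid a]-\E R_\lambda|\le C\Delta$ with probability at least $1-2n^{-5}$.

The same bounds hold for $\lambda'$. Return to the i.i.d.\ model by (T2), and use
\eqref{eq:reduce}. With probability at least $1-Cn^{-4}$, the variable
$Y(\lambda)-Y(\lambda')$ is within $C\Delta$ of a deterministic number. As this variable is
bounded by $2n$, its mean is also within $C\Delta$ of that number.
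\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:plane}.}
We view $\R$ as a subset of $\R^2$. By Theorem~\ref{th:general}(a), we may assume that $n$ is
large and $t\le L$. Fix $\lambda_0>0$, and let $\mathcal G$ be the grid in \eqref{eq:grid}.

Partition $(0,\infty)$ into the intervals on which $\lfloor L^4\log(1+n\Phi(r))\rfloor$ is
constant. By \eqref{eq:Phi}, there are at most $CL^5$ of them, and any $r_1<r_2$ in the same
interval satisfy
\begin{equation}\label{eq:flat}
n\{\Phi(r_1)-\Phi(r_2)\}\le2L^{-4}\{1+n\Phi(r_2)\}\le CL^{-3}\{1+w(r_2)^2\}.
\end{equation}
Call $\lambda$ \emph{deep} in an interval if that interval contains $[\lambda/n,6\lambda]$.
Let $\mathcal A$ consist of the following points.
\begin{itemize}
\item[(i)] All points of $\mathcal G$ with $w\le L$. By Lemma~\ref{lem:near} they satisfy
$m+w\le CL^3$, so there are at most $CL^3$ of them.
\item[(ii)] For each endpoint $r\in(0,\infty)$ of an interval, the points
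$(r/6)(1+L^{-2})^j$, $j\ge0$, that do not exceed $nr$.
\item[(iii)] For each interval, the largest point of $\mathcal G$ that is deep in it, if
there is one.
\end{itemize}
Then $|\mathcal A|\le CL^8$.

Let $\lambda\in\mathcal G\setminus\mathcal A$, so that $w(\lambda)>L$. We claim that there is a
deterministic $\lambda^*\in\mathcal A$ such that, with probability at least $1-Cn^{-4}$,
\[
|\bar Y(\lambda)|\le|\bar Y(\lambda^*)|+Cw(\lambda),\qquad w(\lambda^*)\le2w(\lambda).
\]
If $\lambda$ is deep in an interval, take the point $\lambda^*\ge\lambda$ given by (iii). Apply
Lemma~\ref{lem:far} and \eqref{eq:flat} with $r_1=\lambda/n$ and $r_2=6\lambda^*$. Otherwise,
some endpoint lies in $[\lambda/n,6\lambda]$. Then (ii) provides $\lambda^*$ with
$\lambda^*\le\lambda\le(1+L^{-2})\lambda^*$, and we apply Lemma~\ref{lem:near}. In this case
$w(\lambda^*)\le2w(\lambda)$ because $\sigma_\lambda$ is non-decreasing. This proves the claim.

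Consequently, $T_n(\mathcal G)\le C\{T_n(\mathcal A)+1\}$ outside an event of probability
$Cn^{-3}\le e^{-t}/2$. By \eqref{eq:union}, $T_n(\mathcal A)\le t+C\log L$ outside an event of
probability $e^{-t}/2$. Apply \eqref{eq:grid} and let $\lambda_0\downarrow0$. \qed

\subsection{Proofs of the lower bounds}

\noindent\textbf{Proof of Theorem~\ref{th:line}.}
As for the standardized empirical process \cite{Eic,Jae}, we exhibit about $\log n$ nearly
independent scales. In this proof, constants may depend on $\mu$. For $\lambda\ge1$, put
$v(\lambda)=\sqrt n\,\lambda^{1-\alpha/2}$. Since $\alpha<2$, we have
$\sqrt n\,\sigma_\lambda\le Cv(\lambda)$.

We first bound the mean. For $f\in\Psi_\lambda$,
\[
\xi_n(f\ind_{[-\lambda,\lambda]})\le\lambda|\xi_n([-\lambda,\lambda])|
+\int_0^\lambda\big\{|\xi_n((u,\lambda])|+|\xi_n([-\lambda,-u))|\big\}\,du,
\]
and the right side has mean at most $Cv(\lambda)$. In the same way, an interval
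$A=\pm(j\lambda,(j+1)\lambda]$ with $j\ge1$ contributes at most
$2\lambda\sqrt{n\mu(A)}\le Cv(\lambda)j^{-(1+\alpha)/2}$ in mean. As $\alpha>1$, summing gives
$\E F(\lambda)\le Cv(\lambda)$.

Let $J=\lfloor\frac14\log_4n\rfloor$. For $1\le j\le J$, put $\lambda_j=4^j$ and
$f_j(x)=(\lambda_j-|x-2\lambda_j|)_+$. These functions have disjoint supports, and
$f_j\in\Psi_{\lambda_j}$. Continue the sample to an infinite i.i.d.\ sequence, let $n'$ be an
independent Poisson variable of mean $n$, and put $\xi'=\sum_{i\le n'}\delta_{X_i}-n\mu$. The
variables $\xi'(f_j)$ are independent centred compound Poisson variables. Their standard
deviations are $s_j\asymp v(\lambda_j)$, and $\lambda_j/s_j\le Cn^{-1/4}$. For large $n$, the
Berry--Esseen theorem gives
\[
\P\big(\xi'(f_j)>s_j\sqrt{\log J}\big)\ge
\P\big(\mathcal N(0,1)>\sqrt{\log J}\big)-Cn^{-1/4}\ge J^{-2/3}.
\]
So at least one of these $J$ events occurs with probability tending to one. Moreover,
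\[
\E\sum_j\frac{|\xi'(f_j)-\xi_n(f_j)|}{s_j}\le\sum_j\frac{\sqrt n\,\mu(f_j)}{s_j}
\le C\sum_j\lambda_j^{-\alpha/2}\le C.
\]
With probability tending to one, some $j$ therefore satisfies
$\bar F(\lambda_j)\ge s_j\sqrt{\log J}/2$. At $\lambda_j$, $n$ times the right side of
\eqref{eq:CI} is at most $Cs_j(\sqrt t+n^{-1/4}t)$. This is smaller when $t=c\log\log n$ and
$c$ is small. \qed

\head{Proof of Theorem~\ref{th:space}.}
There are four steps. We take $n$ large, and we rescale to $\lambda\approx1$ only at the end.

\head{Step 1: The law.}
Put $K=\lfloor n^{1/400}\rfloor$, $M=\lfloor\log_2N\rfloor$ and $\eps=K^{-3}$. Then
$M\to\infty$, $2^M\le K$ and $M\le L$, and every power of $L$ is $o(K)$. Number the subsets
$S\subset\{1,\dots,M\}$ by $\ell(S)\in\{0,\dots,2^M-1\}$. Define levels and heights by
\[
\lambda_S=K^3+3K\ell(S),\qquad h_{i,S}=\lambda_S+2^i\ind\{i\in S\}\quad(1\le i\le M).
\]
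They all lie in $[K^3,K^3+3K^2]$, and
\begin{equation}\label{eq:heights}
\min_{S'}|\lambda_S-h_{i,S'}|=2^i\ind\{i\in S\}.
\end{equation}
For each $i\le M$, the law $\mu$ has three components.

\emph{A ring.} Let $\Gamma_i$ be the horizontal circle with centre $(iK^{17},0,2^{i+2})$ and
radius $iK^{17}$. The ring $V_i$ is the set of points within distance $\eps$ of $\Gamma_i$. It
carries mass $K^{-10}$, spread uniformly.

\emph{Light atoms.} The circle $\Gamma_i$ passes through $o_i=(0,0,2^{i+2})$. Starting at the
opposite point, mark $2^MK^{12}$ points on $\Gamma_i$, spaced by arcs of length $K^4$. Divide
them into groups of $K^{12}$ points, indexed by the subsets $S$. At height $h_{i,S}$ vertically
above each point of group $S$, place an atom of mass $K^{-22}$. For such a light atom $y$, we
denote this height by $h_y$.

\emph{A heavy atom.} The point $o_i$ has mass $\kappa4^{-i}$, where $\kappa$ makes the total
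mass equal to one.

The rings and light atoms have total mass $p\le2MK^{-9}$, so $\kappa\to3$. For every $S$,
\begin{equation}\label{eq:sigma}
\sigma_{\lambda_S}^2\le4\int\min(|x|,2\lambda_S)^2\,d\mu(x)\le C(M+pK^6)\le CM.
\end{equation}

We record the distances between the components. A light atom $y$ of index $i$ is at distance
$h_y$ from $\Gamma_i$. The point opposite to $o_i$ is at horizontal distance at least $2K^{17}$
from every other circle, and the marked points are within $K^{17}$ of it. So each light atom is
at distance at least $K^4/2>2\lambda_S$ from all other light atoms and from the rings of other
indices. Finally, for $i<j$, the distance between $V_i$ and $V_j$ is at least
$4(2^j-2^i)-2\eps\ge2^i+2^j+1$.

\head{Step 2: The rings are rigid.}
Let $\eta_i$ be the restriction of $\xi_n$ to $V_i\setminus\{o_i\}$, and put $Q=K^7\sqrt n$. The
next lemma is a strong concavity property of the dual problem. For the quadratic cost,
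properties of this kind underlie the stability theory of OT \cite{DM}; here we argue directly.

\begin{lemma}\label{lem:ring}
There is an absolute constant $C_0$ such that, with probability at least $1-Cn^{-4}$, the
following holds for all $i$, all $S$ and all $f\in\Psi_{\lambda_S}$:
\begin{equation}\label{eq:ring}
\eta_i(f)+Q\osc_{V_i}f\le\|\eta_i\|_{\lambda_S}+C_0Q\eps .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $\lambda=\lambda_S$, and drop the index $i$. Write $\eta=\Pi-\nu$, where $\Pi$
counts the observations in $V\setminus\{o\}$ and $\nu$ is uniform on $V$ with mass
$k=nK^{-10}$. Let $R\in[1,K^{18}]$ be the radius of $\Gamma$. Put $\theta=2\pi Q/k$ and
$\tau=R\theta$, so that $\tau\le2\pi K^{35}/\sqrt n\le\eps$.

Fix $x,y\in\Gamma$. Let $T_\pm:V\to V$ rotate the sector of $V$ running from $x$ to $y$ through
the angle $\pm\theta$ about the axis of $\Gamma$, and fix the other points. The displacements
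$v_\pm=T_\pm z-z$ satisfy $|v_\pm|\le2\tau$ and $|v_++v_-|\le2\tau^2$. Use the inequality
$|b+v|\le|b|+\langle b,v\rangle/|b|+|v|^2/(2|b|)$ with $b=z-X$. For every point $X$ of $\Pi$, it
gives
\begin{equation}\label{eq:second}
|T_+z-X|+|T_-z-X|\le2|z-X|+\Delta(z),\qquad
\Delta(z)=\tau^2\Big(2+\frac{4}{{\rm dist}(z,\Pi)}\Big),
\end{equation}
where the distance is infinite if $\Pi$ is empty. The density of $\nu$ is at most $n$, so
$\P({\rm dist}(z,\Pi)\le r)\le Cnr^3$ and $\E[1/{\rm dist}(z,\Pi)]\le Cn^{1/3}$. Hence
\begin{equation}\label{eq:three}
\E\,\nu(\Delta)\le Ck\tau^2n^{1/3}\le CK^{60}n^{1/3}\le K^4\sqrt n=Q\eps.
\end{equation}
This is the estimate that requires three dimensions.

Given $f,g\in\Psi_\lambda$, define
\[
\phi(z)=\max\Big\{-\lambda,\ \max_{X\in\Pi}\Big(\frac{f(X)+g(X)}{2}-|z-X|\Big)\Big\}.
\]
Then $\phi\in\Psi_\lambda$, and $2\phi\ge f+g$ at the points of $\Pi$. By \eqref{eq:second},
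$2\phi\le f\circ T_++g\circ T_-+\Delta$ on $V$. Therefore
\[
2\|\eta\|_\lambda\ge\Pi(f)-\nu(f\circ T_+)+\Pi(g)-\nu(g\circ T_-)-\nu(\Delta).
\]
The image of $\nu$ under $T_+$ is $\nu$ plus a sector of angle $\theta$ at $y$, minus such a
sector at $x$. These sectors have mass $Q$ and lie within $2\eps$ of $y$ and $x$, respectively.
So $\nu(f\circ T_+)\le\nu(f)+Q\{f(y)-f(x)\}+4Q\eps$. The same holds for $g$ and $T_-$, with $x$
and $y$ exchanged. Taking suprema over $f$ and $g$, we get
\[
\|\eta+Q(\delta_x-\delta_y)\|_\lambda+\|\eta+Q(\delta_y-\delta_x)\|_\lambda
\le2\|\eta\|_\lambda+8Q\eps+\nu(\Delta).
\]
A reflection in a plane through the axis exchanges $x$ and $y$ and preserves the law of $\eta$.
So the two terms on the left have the same mean, and \eqref{eq:three} gives
\[
\E\|\eta+Q(\delta_x-\delta_y)\|_\lambda\le\E\|\eta\|_\lambda+5Q\eps.
\]
By (T3), each of these two norms is within $C\lambda\sqrt{nL}\le Q\eps$ of its mean, except with
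probability $2n^{-5}$. Take a union bound over $i$, over $S$, and over $x,y$ in an $\eps$-net of
$\Gamma$ with at most $CK^{21}$ points. There are fewer than $n$ choices. We obtain
$\eta(f)+Q\{f(x)-f(y)\}\le\|\eta\|_\lambda+7Q\eps$ for all $f\in\Psi_\lambda$ and all $x,y$ in
the net. Every point of $V$ is within $2\eps$ of the net, so $C_0=11$ works.
\end{proof}

\head{Step 3: A formula for $F(\lambda_S)$.}
Put $a_i=\xi_n(\{o_i\})$. For a light atom $y$, put $b_y=\xi_n(\{y\})$ and let $s_y$ be its
sign, with $s_y=1$ if $b_y=0$. Let $P^+_{i,S}$ and $P^-_{i,S}$ be the sums of the positive and
negative parts of $b_y$ over the group $(i,S)$. Since $nK^{-22}\to\infty$, we have
$\E|b_y|\asymp K^{-11}\sqrt n$, and so $\E(P^+_{i,S}+P^-_{i,S})\asymp K\sqrt n$. By (T1), there
is an event $\mathcal E$ of probability at least $1-Cn^{-4}$ on which \eqref{eq:ring} holds and,
for all $i$ and $S$,
\begin{equation}\label{eq:charges}
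|\eta_i(1)|+|P^+_{i,S}-P^-_{i,S}|\le CK^{-5}\sqrt{nL},\qquad
|a_i|\le C\sqrt{nL}\le P^\pm_{i,S}\le CK\sqrt n.
\end{equation}

Work on $\mathcal E$ and fix $\lambda=\lambda_S$. With sums over the light atoms of index $i$,
let
\[
H_i=\sum_y|b_y|,\qquad g_i(u)=a_iu+\sum_y|b_y|\min(\lambda,h_y+s_yu)\quad(|u|\le\lambda).
\]
Then $H_i\le CK^2\sqrt n\le Q$. We have the identity
\[
\min(\lambda,h+u)+\min(\lambda,h-u)=2\min(\lambda,h)-(|u|-|\lambda-h|)_+ .
\]
Together with \eqref{eq:charges}, it gives, uniformly in $|u|\le\lambda$,
\[
g_i(u)=g_i(0)+a_iu-\sum_{S'}P^+_{i,S'}\big(|u|-|\lambda-h_{i,S'}|\big)_+
+O\big(K^{-1}\sqrt{nL}\big).
\]
Recall that $P^+_{i,S'}\ge|a_i|$. By \eqref{eq:heights}, the sum of the second and third terms
has maximum $2^i|a_i|\ind\{i\in S\}$. It is attained at
$u_i^*=2^i\,{\rm sign}(a_i)\ind\{i\in S\}$.

\emph{Upper bound.} Let $f\in\Psi_\lambda$ and $u_i=f(o_i)$. For a light atom $y$ of index $i$,
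we have $s_yf(y)\le\min(\lambda,h_y+s_yu_i)+\osc_{V_i}f$. Hence
\[
\xi_n(f)\le\sum_i\big\{g_i(u_i)+\eta_i(f)+H_i\osc_{V_i}f\big\}
\le\sum_i\big\{g_i(u_i)+\|\eta_i\|_\lambda+C_0H_i\eps\big\}.
\]
For the last step, we averaged \eqref{eq:ring} and $\eta_i(f)\le\|\eta_i\|_\lambda$ with weights
$H_i/Q$ and $1-H_i/Q$.

\emph{Lower bound.} Since $V_i$ is compact, some $f_i\in\Psi_\lambda$ attains
$\|\eta_i\|_\lambda$. By \eqref{eq:ring}, $\osc_{V_i}f_i\le C_0\eps$. Define $f$ on $V_i$ and at
the light atoms $y$ of index $i$ by
\[
f=f_i-f_i(o_i)+u_i^*\ \text{ on }V_i,\qquad
f(y)=s_y\big\{\min(\lambda,h_y+s_yu_i^*)-(C_0+1)\eps\big\}.
\]
Then $|f|\le\lambda$. Moreover, $|f-u_i^*|\le C_0\eps$ on $V_i$, $|u_i^*|\le2^i$, and
$|f(y)-u_i^*|\le h_y-(C_0+1)\eps$. By the distances recorded in Step~1, $f$ is $1$-Lipschitz on
the support of $\mu$. Therefore
\[
F(\lambda)\ge\xi_n(f)\ge\sum_i\big\{g_i(u_i^*)+\|\eta_i\|_\lambda
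-2\lambda|\eta_i(1)|-(C_0+1)H_i\eps\big\}.
\]

In both bounds, the error terms add up to $O(MK^{-1}\sqrt{nL})=o(\sqrt n)$. So on $\mathcal E$,
for every $S$,
\begin{equation}\label{eq:formula}
\Big|F(\lambda_S)-\sum_{i\in S}2^i|a_i|-G_S\Big|\le\sqrt n,\qquad
G_S=\sum_i\|\eta_i\|_{\lambda_S}+\sum_y|b_y|\min(\lambda_S,h_y),
\end{equation}
where $y$ now runs over all light atoms.

\head{Step 4: Selecting the level.}
The left side of \eqref{eq:formula} never exceeds $CnK^3$, so its mean is at most $2\sqrt n$.
The statistic $G_S$ satisfies (T1) with $\gamma=0$ at the heavy atoms and $\gamma=\lambda_S$
elsewhere. So, with probability at least $1-Cn^{-4}$, for all $S$,
\[
|G_S-\E G_S|\le CK^3\big(\sqrt{npL}+L\big)\le\sqrt n.
\]
Put $U_i=2^i(|a_i|-\E|a_i|)/\sqrt n$. We have shown that, with probability tending to one,
\[
\bar F(\lambda_S)\ge\sqrt n\Big(\sum_{i\in S}U_i-4\Big)\quad\text{for all }S.
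\]

Choose $\hat S=\{i:U_i>0\}$. Each $a_i$ is a centred binomial variable, with variance of order
$n4^{-i}\ge nK^{-2}$. By the central limit theorem and uniform integrability, $\E(U_i)_+\ge c$
uniformly in $i$. The statistic $\sum_i(U_i)_+$ satisfies (T1) with $\gamma(o_i)=2^i/\sqrt n$ and
$\gamma=0$ elsewhere, and $n\mu(\gamma^2)=\kappa M$. Taking $t=\sqrt M$, we see that it is within
$CM^{3/4}$ of its mean with probability tending to one. Hence there is an absolute $c_1>0$ such
that
\[
\P\big(\bar F(\lambda_{\hat S})\ge c_1M\sqrt n\big)\to1.
\]
By \eqref{eq:sigma}, $n$ times the right side of \eqref{eq:CI} is at most $C\sqrt{nMt}+8K^3t$ at
every $\lambda_S$. For $t=c\log N$, with $c$ small and $n$ large, this is less than
$c_1M\sqrt n$.

Finally, divide all coordinates and all levels by $K^3$. Both sides of \eqref{eq:CI} are divided
by $K^3$. The $2^M\le N$ levels now lie in $[1,1+3/K]\subset[1,1+4n^{-1/400}]$. \qed

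\end{document}
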